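# A DEGREE THEORY FOR VARIATIONAL INEQUALITIES WITH NONMONOTONE SYSTEMS IN DIVERGENCE FORM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We extend the Browder–Skrypnik degree to sums $T+S$ on $W^{1,p}$. Here $S$ is a second order system in divergence form which is only required to have $p$-growth and a pointwise coercive flux, and $T$ is a maximal monotone operator of lower order, for instance the normal cone of an obstacle or Signorini problem. No monotonicity, ellipticity, or potential is assumed for $S$. The degree is defined on every bounded open set on whose boundary $T+S$ stays away from zero. If it does not vanish, there are solutions for right-hand sides of arbitrarily small norm. When finitely many additional scalar unknowns are admitted, the extension is uniquely determined by the usual axioms. We obtain Borsuk's theorem, global continua of limits of solutions, and invariance of domain for uniformly injective systems.

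*2020 Mathematics Subject Classification.* Primary: 47H11; Secondary: 47H05, 47J20, 35J87, 49J45.

*Key words and phrases.* Browder–Skrypnik degree; variational inequality; nonmonotone system; uniqueness of the degree; Young measure.

## 1. Introduction

Let $\Omega\subseteq\mathbb R^d$ be a bounded Lipschitz domain, $1<p<\infty$, and $X:=W^{1,p}(\Omega,\mathbb R^m)$. We write $\langle u,y\rangle:=y(u)$ for $y\in X^*$, and we define $\operatorname{div}\sigma\in X^*$ by $\langle\varphi,\operatorname{div}\sigma\rangle:=-\int_\Omega\sigma\cdot\nabla\varphi$. Consider the operator
$$S(u)=-\operatorname{div}a(x,u,\nabla u)+g(x,u,\nabla u).\tag{1.1}$$
Given a closed convex set $K\subseteq X$ and a maximal monotone map $T_0$, one looks for $u\in K$ and $y\in T_0(u)$ with
$$\langle\varphi-u,\,y+S(u)\rangle\ge0\quad\text{for all }\varphi\in K.\tag{1.2}$$
With the normal cone $N_K$ and $T:=T_0+N_K$, this reads $0\in T(u)+S(u)$.

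The degree of Skrypnik [17] and Browder [5] applies to such problems if $S$ is of class $(S_+)$. Variational inequalities were treated in [3], [11], and Kim and Väth [10] combined them with maximal monotone operators and multivalued $(S_+)$ maps. For pseudomonotone $S$ one still has a degree [2], [5], provided that $0\notin\overline{(T+S)(\partial U)}$, and if it is nonzero then $0\in\overline{(T+S)(U)}$.

For the operator (1.1), these abstract hypotheses are verified by means of the monotonicity of $a$ in the gradient [13], or by an integrated substitute [9], [22]. This is a serious restriction for systems. By the examples of Müller and Šverák [15], even the Euler–Lagrange operator of a smooth strongly quasiconvex integrand can have a bounded noncompact set of zeroes, and then it is not of class $(S_+)$. For general stress–strain laws, Conti, Müller and Ortiz [6] obtain solutions under a div–curl closedness condition, but they assume that approximate solutions exist.

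We show that the degree does not need monotonicity at all. It exists for every Carathéodory flux with $p$-growth which is pointwise coercive, on arbitrary bounded open subsets of $X$, with the same boundary condition and the same conclusion as in the pseudomonotone case. Moreover, there is only one such extension. We know of no earlier degree for this class, even for $T=0$. The operator $T+S$ itself is not assumed to be coercive.

There are two limitations. The operator $T$ has to be of lower order (Definition 2.1), and a nonzero degree yields in general only $0\in\overline{(T+S)(U)}$. Examples 2.9 and 2.10 show that neither limitation can simply be dropped.

The construction has two main steps. A Galerkin solution may oscillate at the scale of its mesh, so that its residual is small only weakly. We therefore use many dyadic meshes at once, each with a small weight, and couple them like the layers of a laminate. This gives $(S_+)$ problems whose solutions converge, as Young measures, to limits of true approximate solutions. Such a convergence does not respect a norm-open set $U$. The second step shows that two approximating sequences with the same Young measure can be joined by norm-continuous paths of approximate solutions. Hence $\partial U$ separates the Young measures as well, and the degree can be localized to $U$.

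The laminate coupling is classical in homogenization [18]. We also use the characterization of Young measures by Fonseca and Müller [7], and Lipschitz truncation in the manner of [1], [12].

## 2. Main results

We put $\mathbb M:=\mathbb R^{m\times d}$ and denote conjugate exponents by a prime. A family of functions is *$p$-equi-integrable* if the $p$-th powers of their moduli are uniformly integrable.

**DEFINITION 2.1.** A bounded sequence $y_j\in X^*$ is *tame* if $\langle\psi_j,y_j\rangle\to0$ for every equi-Lipschitz sequence $\psi_j$ which is supported in a fixed compact subset of $\Omega$ and tends uniformly to $0$. A maximal monotone map $T\colon X\multimap X^*$ is *of lower order* if $(y_j)$ is tame for every bounded sequence $(u_j,y_j)\in\operatorname{graph}T$.

Relatively compact sequences are tame, and so are sums and subsequences of tame sequences.

**EXAMPLE 2.2.** Let $K\ne\emptyset$ be closed and convex, and let $K+\varphi\subseteq K$ for every $\varphi\in W_0^{1,p}$ with nonnegative components. This covers Dirichlet, Neumann, mixed and Signorini conditions, together with arbitrary lower obstacles. The values of $N_K$ are nonpositive distributions in $\Omega$, so a bounded sequence of them is locally bounded in the space of measures. Hence $N_K$ is of lower order. The same holds for $T_0+N_K$ if $T_0$ is maximal monotone, everywhere defined, and maps bounded sets into relatively compact sets, as for Tresca friction.

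From now on, $T$ is a fixed maximal monotone map of lower order. We admit $n\ge0$ additional scalar unknowns and as many integral side conditions. Thus we work in $Y_n:=X\times\mathbb R^n$, with the Euclidean sum of the norms. Its elements are written as $v=(u,\lambda)$, and $T(v):=T(u)\times\{0\}$.

A *field* is a Carathéodory map $F=(a,g,h)\colon\Omega\times\mathbb M\to\mathbb M\times\mathbb R^m\times\mathbb R^n$. For Carathéodory maps, $F_j\to F$ means that $\sup_{|\xi|\le M}|F_j(\cdot,\xi)-F(\cdot,\xi)|\to0$ in measure for every $M$. A family of fields $F_s$, indexed by a compact metric space, is *continuous* if $s_j\to s$ implies $F_{s_j}\to F_s$, and if there are $c\ge1$, $q\in(0,p)$ and a $p$-equi-integrable family $\kappa_s\ge1$ with
$$|a_s|+|g_s|\le c(\kappa_s+|\xi|)^{p-1},\qquad|h_s|\le c(\kappa_s+|\xi|)^q,\qquad a_s\cdot\xi\ge c^{-1}|\xi|^p-\kappa_s^p.\tag{2.1}$$

**DEFINITION 2.3.** A *system* is a family $F=(F_v)_{v\in Y_n}$ which is continuous on every closed ball, equipped with the weak topology. Its operator $S_F\colon Y_n\to Y_n^*$ is
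$$S_F(v):=\Bigl(-\operatorname{div}a_v(\cdot,\nabla u)+g_v(\cdot,\nabla u),\ \int_\Omega h_v(x,\nabla u)\,dx\Bigr).$$
A *homotopy* $F_t=(F_{t,v})$ is defined in the same way, with products of $[0,1]$ and balls. A system is *strictly monotone* if, for every $v$, the map $a_v(x,\cdot)$ is strictly monotone for almost all $x$.

The operator (1.1) is obtained for $n=0$ and $a_u(x,\xi):=a(x,u(x),\xi)$, and likewise for $g$. One may take $\kappa_u=\kappa+c|u|^\beta$ with $\kappa\in L^p$ and $\beta p$ below the Sobolev exponent. Right-hand sides from $X^*$ can be absorbed into $a$ and $g$. By Vitali's theorem, $S_F$ is bounded and continuous.

**REMARK 2.4.** Homotopies of strictly monotone systems are of class $(S_+)$. Indeed, let $t_j\to t$, $v_j\rightharpoonup v$ and $\limsup\langle v_j-v,S_{F_{t_j}}(v_j)\rangle\le0$. With $a_j:=a_{t_j,v_j}$, the nonnegative functions $e_j:=(a_j(\nabla u_j)-a_j(\nabla u))\cdot\nabla(u_j-u)$ tend to $0$ in $L^1$. Strict monotonicity gives $\nabla u_j\to\nabla u$ in measure. Since $|\nabla u_j|^p\le C(e_j+\kappa_j^p+|\nabla u|^p)$, we have $v_j\to v$.

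For such systems, Browder's degree $\deg_B(F,U)$ of $T+S_F$ is therefore available [5], [10], [11]. It is homotopy invariant and additive. It is unchanged by translations and by moving a constant from $T$ to $S_F$. Being a limit of Brouwer degrees of Galerkin and Yosida approximations, it inherits properties (d) and (f) below.

For a homotopy, we call $(t_j,v_j)$ an *approximating sequence* if there are $f_j\in(T+S_{F_{t_j}})(v_j)$ with $\|f_j\|\to0$. We say that it lies in a set if the $v_j$ do. A bounded open set $U\subseteq Y_n$ is *admissible* if no approximating sequence lies in $\partial U$. For a single system this means $0\notin\overline{(T+S_F)(\partial U)}$.

**THEOREM 2.5.** *Let $T$ be maximal monotone and of lower order. There is exactly one way to assign an integer $\deg(T,F,U)$ to every $n\geq0$, every system $F$ on $Y_n$ and every admissible $U$, such that the following hold.*

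(a) (Normalization). *If $F$ is strictly monotone, then $\deg(T,F,U)=\deg_B(F,U)$.*

(b) (Homotopy invariance). *If $U$ is admissible for a homotopy $F_t$, then $\deg(T,F_t,U)$ does not depend on $t$.*

(c) (Excision and additivity). *If $U_1,U_2\subseteq U$ are open and disjoint, and no approximating sequence lies in $\overline U\setminus(U_1\cup U_2)$, then*
$$\deg(T,F,U)=\deg(T,F,U_1)+\deg(T,F,U_2).$$

(d) (Reduction). *If $F^+$ arises from $F$ by adding an unknown $\lambda_{n+1}$ and the equation $\lambda_{n+1}=0$, that is, $S_{F^+}=S_F\times\operatorname{id}$, then $\deg(T,F^+,U\times(-1,1))=\deg(T,F,U)$.*

*This degree has the following further properties.*

(e) (Existence). *If $\deg(T,F,U)\ne0$, then $0\in\overline{(T+S_F)(U)}$.*

(f) (Borsuk's theorem). *If $T$ is odd, $F_{-v}(x,-\xi)=-F_v(x,\xi)$, and $0\in U=-U$, then $\deg(T,F,U)$ is odd.*

The proof is given in Section 3. We first draw some consequences.

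**COROLLARY 2.6.** *Let $U$ be admissible, $v_0\in U$, $y_0\in T(v_0)$, and $\langle v-v_0,y_0+S_F(v)\rangle\ge0$ for all $v\in\partial U\cap D(T)$. Then $\deg(T,F,U)=1$.*

*Proof.* Put $J_p(v):=(-\operatorname{div}|\nabla u|^{p-2}\nabla u+|u|^{p-2}u,\lambda)$ and $S_0(v):=J_p(v-v_0)-y_0$. Browder's degree of $T+S_0$ on $U$ is $1$. Suppose that an approximating sequence for $(1-t)S_F+tS_0$ lies in $\partial U$. Pairing with $v_j-v_0$ gives $t_j\to0$, which contradicts the admissibility of $U$ for $F$. $\square$

A *limit solution* of $F$ from $U$ is a weak limit of an approximating sequence for $F$ in $U$. It is thus a limit of exact solutions whose right-hand sides tend to $0$ in norm. Following [6], we call a flux $a(x,\xi)$ *div–curl closed* if $u_j\rightharpoonup u$, $a(\cdot,\nabla u_j)\rightharpoonup\sigma$ and $\operatorname{div}a(\cdot,\nabla u_j)\to\operatorname{div}\sigma$ imply $\sigma=a(\cdot,\nabla u)$.

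**THEOREM 2.7** (Global Continuation). *Let $U$ be admissible for a homotopy $F_t$, and let $\deg(T,F_0,U)\neq0$. Let $\mathcal L$ be the set of all $(t,v)$ such that $v$ is a limit solution of $F_t$ from $U$. Then $\mathcal L$ contains a compact connected subset of $[0,1]\times L^p\times\mathbb R^n$ which meets both $t=0$ and $t=1$.*

*If each flux $a_t$ is independent of $v$ and div–curl closed, and $g,h$ are independent of $\xi$, then every $(t,v)\in\mathcal L$ satisfies $0\in(T+S_{F_t})(v)$.*

*Proof.* By Corollary 3.11 below, $\mathcal L$ is compact and contains all cluster points of approximating sequences $(t_j,v_j)$ in $\overline U$. Suppose that there is no such connected subset. By Whyburn's lemma [20], $\mathcal L$ is then a disjoint union of compact sets $\mathcal L_0,\mathcal L_1$, where $\mathcal L_i$ contains the slice $t=i$.

Choose a Lipschitz function $\psi$ with $\psi=i$ on $\mathcal L_i$, and put $U_t:=\{v\in U:\psi(t,v)<1/2\}$. Along approximating sequences in $\overline U$, the values of $\psi$ accumulate only at $0$ and $1$. By (b) and (c), $\deg(T,F_t,U_t)$ is therefore locally constant. It equals $\deg(T,F_0,U)$ for $t=0$ and vanishes for $t=1$, a contradiction. The last assertion follows from Proposition 3.10 (a). $\square$

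The next result derives exact solvability from uniqueness alone.

**THEOREM 2.8** (Invariance of Domain). *Let $V$ be a closed subspace with $W_0^{1,p}\subseteq V\subseteq X$, and let $S\colon V\to V^*$ be induced by a system with $n=0$. Let $S$ be uniformly injective on an open set $G\subseteq V$, that is, $u_j,u_j'\in G$ and $S(u_j)-S(u_j')\to0$ imply $u_j-u_j'\to0$. Then $S(G)$ is open. If $G=V$, then $S$ is a homeomorphism onto $V^*$.*

*Proof.* We take $T:=N_V$. After translations, it suffices to show that $0$ is interior to $S(G)$ if $0\in G$ and $S_F(0)=0$. Let $U$ be a ball about $0$ with $\overline U\cap V\subseteq G$.

The fields $F_u(x,\xi)-F_{-tu}(x,-t\xi)$ form a homotopy. Indeed, $-a(x,-t\xi)\cdot\xi$ is nonnegative if $|t\xi|\ge c\kappa$, and at least $-C\kappa^{p-1}|\xi|$ otherwise. By uniform injectivity, $U$ is admissible for this homotopy. At $t=1$ the system is odd, so $\deg(T,F,U)$ is odd.

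By (b) and (e), for every small $f\in V^*$ there are $u_j\in U\cap V$ with $S(u_j)\to f$. They form a Cauchy sequence, and the limit solves $S(u)=f$. If $G=V$, the range is also closed and $S^{-1}$ is continuous. $\square$

In the following examples, $\Omega=(0,1)$, $m=1$, $p=2$, and $[\xi]_1$ is the point of $[-1,1]$ nearest to $\xi$.

**EXAMPLE 2.9.** The closure in (e) cannot be omitted. Let $T=0$ and $n=1$. Put $\gamma_\lambda(x):=\operatorname{dist}(x,\lambda\mathbb Z)$ for $\lambda>0$ and $\gamma_\lambda:=0$ for $\lambda\le0$. Let
$$a=\xi-[\xi]_1,\qquad g=u-\gamma_\lambda,\qquad h=\lambda+|[\xi]_1|-\tfrac12 .$$
By Corollary 2.6, the degree on large balls is $1$. For fixed $\lambda$, the differential equation has the unique solution $u=\gamma_\lambda$. The side condition then gives $\lambda=-1/2$ if $\lambda>0$, and $\lambda=1/2$ if $\lambda\le0$. So there is no solution.

**EXAMPLE 2.10.** Theorem 2.5 fails for general maximal monotone $T$. Identify $X^*$ with $X$, and let $K:=\{u:|u|\le1,\ |u'|\le1\}$. As $K$ is not compact, there is a Lipschitz map $f\colon K\to K$ with $\inf\|u-f(u)\|>0$, see [14]. With the metric projection $P_K$, the map
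$$T:=N_K+\operatorname{id}+\epsilon(\operatorname{id}-f\circ P_K)$$
is maximal monotone for small $\epsilon>0$. For $a=\xi-2[\xi]_1$ and $g=-u$ we have $S_F=-\operatorname{id}$ on $K$. Every $y\in(T+S_F)(u)$ thus satisfies $\langle u-f(u),y\rangle\ge\epsilon\|u-f(u)\|^2$, and there is no approximating sequence. On a large ball, (c) would give the degree $0$, whereas (a) and (b) would give $1$ as in Corollary 2.6.

## 3. Construction of the degree

Translating the graph of $T$ and changing the fields accordingly, we may assume $0\in T(0)$. If $T$ is odd, this holds already. We fix $r$ with $1<r<\min\{p,p'\}$.

We use two known facts. The first is [4, Lemma 1.2]: if $y_j\in T(u_j)$, $u_j\rightharpoonup u$ and $y_j\rightharpoonup y$, then
$$\limsup\langle u_j,y_j\rangle\le\langle u,y\rangle\quad\Longrightarrow\quad y\in T(u)\ \text{ and }\ \langle u_j,y_j\rangle\to\langle u,y\rangle.\tag{3.1}$$
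The second is [8, Proposition A.1]: on a bounded Lipschitz domain, for $1\le s<\infty$, $\varphi\in W^{1,s}$ and $M>0$, there is a function $\varphi^M$ with
$$\|\nabla\varphi^M\|_\infty\le CM,\qquad M^s\,|\{\varphi^M\ne\varphi\}|\le C\int_{|\nabla\varphi|>M}|\nabla\varphi|^s.\tag{3.2}$$

**LEMMA 3.1.** (a) *If $(y_j)$ is tame, $\varphi_j\rightharpoonup0$ in $X$, and $(\nabla\varphi_j)$ is $p$-equi-integrable, then $\langle\varphi_j,y_j\rangle\to0$.*

(b) *Let $\tau_j\rightharpoonup0$ in $L^{p'}$ be $s'$-equi-integrable, where $p\le s<\infty$. If $(\operatorname{div}\tau_j)$ is tame, then $\operatorname{div}\tau_j\to0$ in $(W^{1,s})^*$.*

*Proof.* Let $\varphi_j\rightharpoonup0$ in $W^{1,s}$, with $s=p$ in case (a). Choose $\epsilon_j\to0$ with $|\{|\varphi_j|>\epsilon_j\}|\to0$. Truncate the components of $\varphi_j^M$ at the level $\epsilon_j$, and multiply by a cut-off function which equals $1$ outside a set of measure $M^{-s-1}$.

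The resulting $\psi_j$ are as in Definition 2.1, and $\limsup\|\nabla\psi_j\|_\infty\le CM$. They agree with $\varphi_j$ outside sets $A_j$ with
$$\limsup_j M^s|A_j|\le C\sup_j\int_{|\nabla\varphi_j|>M}|\nabla\varphi_j|^s+M^{-1}.$$
In case (a), $\limsup_j\|\varphi_j-\psi_j\|_X$ therefore tends to $0$ as $M\to\infty$, which gives the claim. In case (b), it follows that $\limsup|\int\tau_j\cdot\nabla\varphi_j|\le C\limsup\|\tau_j\|_{L^{s'}(A_j)}$, which also tends to $0$ as $M\to\infty$. Since $(\varphi_j)$ was arbitrary and $\tau_j\rightharpoonup0$, this implies norm convergence. $\square$

The usual norm of $X$ is uniformly convex and uniformly smooth. Let $J$ be its duality map. For $(w,y)\in X\times X^*$ there is a unique point $\mathcal R(w,y)=(\tilde w,\tilde y)\in\operatorname{graph}T$ with $\tilde y-y+J(\tilde w-w)=0$, see [21, Chapter 32].

**LEMMA 3.2.** *$\mathcal R$ is a continuous retraction onto $\operatorname{graph}T$. If $y_j\to y\in T(u)$ and $w_j\rightharpoonup u$ with $p$-equi-integrable gradients, then $\mathcal R(w_j,y_j)-(w_j,y_j)\to0$.*

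*Proof.* Since $\langle\tilde w,\tilde y\rangle\ge0$, the map $\mathcal R$ is bounded. If $(w_j,y_j)\to(w,y)$, put $x_j:=\tilde w_j-w_j$ and $x:=\tilde w-w$. Monotonicity of $T$ gives $\limsup\langle x_j-x,Jx_j-Jx\rangle\le0$, so $x_j\to x$. This proves continuity. In the situation of the second assertion, monotonicity gives
$$\|\tilde y_j-y_j\|^2=\|\tilde w_j-w_j\|^2=\langle w_j-\tilde w_j,\tilde y_j-y_j\rangle\le\langle w_j-u,\tilde y_j-y\rangle+o(1).$$
This tends to $0$ by Lemma 3.1 (a). $\square$

We turn to Young measures, for which we refer to [19]. Put $Z:=\mathbb M\times\mathbb M$, with points $z=(\xi,\sigma)$. A Young measure $\nu=(\nu_x)$ is regarded as a measure on $\Omega\times Z$. Convergence is narrow convergence, given by the bounded Lipschitz metric. We write $\bar f(x):=\int f(x,z)\,d\nu_x(z)$, denote by $\nu'$ the marginal of $\nu$ on $\Omega\times\mathbb M$ in the variable $\xi$, and call
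$$\mathcal E(\nu):=\int(|\xi|^p+|\sigma|^{p'})\,d\nu$$
the *energy*. Sets of bounded energy are relatively compact.

Let $\nu_j\to\nu$ and let $f_j\to f$ be Carathéodory functions. If the negative parts of $f_j$ are uniformly integrable with respect to $\nu_j$, then $\int f\,d\nu\le\liminf\int f_j\,d\nu_j$. If the $f_j$ are uniformly integrable, the integrals converge. Conversely, if $f_j\geq0$ and $\int f_j\,d\nu_j\to\int f\,d\nu$, all integrals being finite, then the $f_j$ are uniformly integrable.

**DEFINITION 3.3.** A function $(\xi,\sigma)$ with values in $Z$ is *free* in an open set if $\operatorname{curl}\xi=0$ and $\operatorname{div}\sigma=0$ there as distributions. Let $\mathcal Q$ be the set of all $1$-Lipschitz functions $Q\colon Z\to\mathbb R$ with $Q(0)=0$ such that $Q(z)\le\int_{(0,1)^d}Q(z+f)$ for all $z$ and all smooth periodic free $f$ of mean zero. We call $\nu$ a *div–curl measure over $u\in X$* if $\mathcal E(\nu)<\infty$, $\bar\xi=\nabla u$, and, for almost all $x$,
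$$Q(\bar z(x))\le\int Q\,d\nu_x\quad\text{for all }Q\in\mathcal Q.$$

**LEMMA 3.4.** *A div–curl measure $\nu$ over $u$ is generated by a sequence $(\nabla u_j,\sigma_j)$ such that $u_j\rightharpoonup u$, $(\nabla u_j)$ is $p$-equi-integrable, $(\sigma_j)$ is $p'$-equi-integrable, and $\operatorname{div}\sigma_j\to\operatorname{div}\bar\sigma$ in $X^*$. In particular,*
$$\int\xi\cdot\sigma\,d\nu=\int_\Omega\nabla u\cdot\bar\sigma.\tag{3.3}$$

*Proof.* Let $\nu^0_x$ be the translate of $\nu_x$ with mean zero. We extend $\nu^0$ by the Dirac mass at $0$ to an open cube containing $\overline\Omega$.

The operator $(\operatorname{curl},\operatorname{div})$ has constant rank. We use [7, Theorem 4.1] with exponent $1$. It states that a Young measure with finite first moment and free mean is generated by a uniformly integrable free sequence, provided that, almost everywhere, $\int G\,d\nu^0_x$ is at least the value of $G^{\rm qc}$ at the mean, for all continuous $G$ of linear growth. Here $G^{\rm qc}(z):=\inf_f\int G(z+f)$, with $f$ as in Definition 3.3.

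Every such $G$ is a decreasing limit of Lipschitz functions, so it suffices to check the condition for Lipschitz $G$. Then $G^{\rm qc}\le G$ is identically $-\infty$ or, by [7, Proposition 3.4], a positive multiple of an element of $\mathcal Q$ plus a constant. Thus the condition holds, and $\nu^0$ is generated by a uniformly integrable free sequence $(\nabla\varphi_j,\tau_j)$.

Let $[\,\cdot\,]_M$ be the radial projection onto the ball of radius $M$. By (3.2) with $s=1$,
$$\limsup_j\|\nabla\varphi_j^M-[\nabla\varphi_j]_M\|_p^p\le CM^{p-1}\int_{|\xi|\ge M}|\xi|\,d\nu^0\le C\int_{|\xi|\ge M}|\xi|^p\,d\nu^0,$$
and the last term tends to $0$ as $M\to\infty$. Hence, if $M_j\to\infty$ slowly enough, the pairs $(\nabla\varphi_j^{M_j},[\tau_j]_{M_j})$ generate $\nu^0$ and their energies converge to $\mathcal E(\nu^0)$. They therefore have the required equi-integrability.

We subtract from $\varphi_j^{M_j}$ its mean and put $u_j:=u+\varphi_j^{M_j}$ and $\sigma_j:=\bar\sigma+[\tau_j]_{M_j}$. Since $[\tau_j]_{M_j}-\tau_j\to0$ in $L^1$, the sequence $\operatorname{div}[\tau_j]_{M_j}$ is tame, and Lemma 3.1 (b) applies with $s=p$. Both sides of (3.3) equal $\lim\int\nabla u_j\cdot\sigma_j$. $\square$

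The dyadic cubes of side $2^{-k}$, $k\ge 0$, are said to be of generation $k$. Let $E_k$ be the conditional expectation for the partition of $\Omega$ by these cubes, and $E_\infty:=\operatorname{id}$.

**LEMMA 3.5.** *For every $\eta>0$ there are $L\in\mathbb N$ and $C_\eta$ with the following property. Let $R\subseteq\Omega$ be a dyadic cube of generation at most $l$, and let $V\in L^r(R,Z)$ be free in each subcube of generation $l$. Then, for $l'\ge l$ and $Q\in\mathcal Q$,*
$$\int_RQ(E_lV)\le\int_RQ(E_{l'}V)+\eta\|V-E_lV\|_r+C_\eta\bigl(\|(E_{l+L}-E_l)V\|_r+\|(E_{l'+L}-E_{l'})V\|_r\bigr).$$

*Proof.* By scaling, summation and Hölder's inequality, we may assume that $l=0$ and that $R$ is the unit cube. Put $f:=V-E_0V$, and choose $\chi\in C_c^\infty(R)$ with $\|1-\chi\|_{r'}\le\eta/2$. Poincaré's inequality on the cubes of generation $L$ gives
$$\Bigl|\int\varphi f\Bigr|\le C\|\varphi\|_{W^{1,r'}}\,\beta,\qquad\beta:=\|E_Lf\|_r+2^{-L}\|f\|_r.$$
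The curl of the first component of $\chi f$ and the divergence of the second consist of products of $f$ with $\nabla\chi$. So their periodic $W^{-1,r}$ norms, as well as the mean of $\chi f$, are at most $C_\chi\beta$. The Helmholtz decomposition on the torus thus yields a periodic free $\tilde f$ of mean zero with
$$\|\tilde f-f\|_1\le\tfrac\eta2\|f\|_r+C_\chi\beta .$$

Let $\Gamma$ be periodic convolution with a mollifier of radius $2^{-l'-L/2}$. Both $\|\Gamma(f-E_{l'+L}f)\|_1$ and $\|\Gamma E_{l'}f-E_{l'}f\|_1$ are at most $C2^{-L/2}\|f\|_1$. Hence
$$\|\Gamma\tilde f-E_{l'}f\|_1\le\|\tilde f-f\|_1+\|(E_{l'+L}-E_{l'})f\|_1+C2^{-L/2}\|f\|_1.$$
Since $Q(E_0V)\le\int Q(E_0V+\Gamma\tilde f)$ and $Q$ is $1$-Lipschitz, the assertion follows for large $L$. $\square$

Now we describe the coupling of the meshes. Let $e$ be the last unit vector of $\mathbb R^d$, and $B_k:=E_kL^2(\Omega,\mathbb R^m)$. A *stack* consists of

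1. an integer $N\ge0$ and weights $\pi_k\ge0$, $k\in\{1,\dots,N,\infty\}$, with sum $1$ and $\delta:=\pi_\infty>0$;
2. a function $w\in X$ and functions $b_k\in B_k$ for $k\le N$;
3. functions $\sigma_k=E_k\sigma_k\in L^{p'}(\Omega,\mathbb M)$ for $k\in\{1,\dots,N,\infty\}$.

Sums over $k$ include $k=\infty$ unless an upper bound is given. We put
$$b_\infty:=-\delta^{-1}\sum_{k\le N}\pi_kb_k,\qquad\xi_k:=E_k\nabla w+b_k\otimes e,\qquad z_k:=(\xi_k,\sigma_k),$$
$$d_k:=\pi_k(\sigma_k-E_k\sigma_\infty)e,\qquad\Pi_l:=\sum_{k>l}\pi_k .$$
The Young measure $\nu$ of the stack gives the mass $\pi_k$ to the point $z_k(x)$. Thus $\bar\xi=\sum\pi_kE_k\nabla w$, $\bar\sigma=\sum\pi_k\sigma_k$, and
$$\int\xi\cdot\sigma\,d\nu=\int_\Omega\nabla w\cdot\bar\sigma+\sum_{k\le N}\int_\Omega b_k\cdot d_k.\tag{3.4}$$
One checks on martingale differences that $\sum\pi_kE_k$ has the inverse $\delta^{-1}\operatorname{id}-\sum_{k\le N}(\Pi_k^{-1}-\Pi_{k-1}^{-1})E_k$. Consequently,
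$$\|\nabla w\|_p\le2\delta^{-1}\mathcal E(\nu)^{1/p}.\tag{3.5}$$

**PROPOSITION 3.6.** *Consider a sequence of stacks, indexed by $j$, with bounded energies, $w_j\rightharpoonup u$ and $\nu_j\to\nu$. Assume that $\inf\delta_j>0$, $\max_{k\le N}\pi_k\to0$, $\sum_k\|d_k\|_1\to0$, and that $(\operatorname{div}\bar\sigma_j)$ is tame. Then $\nu$ is a div–curl measure over $u$.*

*Proof.* We mostly suppress $j$. The means $\bar z_j$ converge weakly to the mean $\bar z=(\bar\xi,\bar\sigma)$ of $\nu$. As $\sum\pi_kE_k\psi\to\psi$ for every $\psi\in L^{p'}$, we have $\bar\xi=\nabla u$. By Lemma 3.1 (b) with $s'=r$, there are $\rho_j\to\bar\sigma$ in $L^r$ such that $\tau_j:=\bar\sigma_j-\rho_j$ is divergence free in $\Omega$. The functions
$$H:=(\nabla w,\sigma_\infty),\qquad H':=(\nabla w,\tau)$$
are bounded in $L^r$, and $H'\rightharpoonup(\nabla u,0)$.

The set $\mathcal Q$ is separable for locally uniform convergence. So it suffices to prove
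$$\int_RQ(\bar z)\le\lim_j\sum_k\pi_k\int_RQ(z_k)\tag{3.6}$$
for each $Q\in\mathcal Q$ and each dyadic cube $R\subseteq\Omega$. Norms are now taken over $R$, and all levels $l$ are at least the generation of $R$.

*Step 1: Passing from one level to another.* Put
$$G_l:=\Pi_l^{-1}\sum_{k>l}\pi_kE_lz_k,\qquad I_l:=\Pi_l\int_RQ(G_l),$$
$$V_l:=\bigl(\nabla w,\ \Pi_l^{-1}(\tau+E_l\rho)\bigr)-\Pi_l^{-1}\sum_{k\le l}\pi_k(b_k\otimes e,\sigma_k).$$
Then $V_l$ is free in each cube of generation $l$, and $E_lV_l=G_l$. For $l'\ge l$ we have
$$\Pi_lE_{l'}V_l=\sum_{l<k\le l'}\pi_kz_k+\Pi_{l'}G_{l'}+\Bigl(\sum_{l<k\le l'}\pi_k(E_{l'}-E_k)\nabla w,\ (E_l-E_{l'})\rho\Bigr).$$

Testing with functions of $x_d$ alone shows that $Q$ is convex in the directions of the subspace $\{(b\otimes e,\sigma):\sigma e=0\}$. Let $\operatorname{pr}$ be the orthogonal projection with this kernel. For convex combinations and any $\zeta\in Z$, it follows that
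$$Q\Bigl(\sum t_i\zeta_i\Bigr)\le\sum t_iQ(\zeta_i)+2\sum t_i|\operatorname{pr}(\zeta_i-\zeta)|.$$
We apply this to the points $z_k$, $l<k\le l'$, and $G_{l'}$, with $\zeta=E_{l'}H$. Note that $\pi_k|\operatorname{pr}(z_k-E_kH)|=|d_k|$ for all $k$, and that $\|(E_{l'}-E_k)H\|_r\le2\|(E_{l'}-E_l)H\|_r$ for $l\le k\le l'$. Together with Lemma 3.5 for $V_l$, we obtain for $l_0\le l\le l'$ that
$$\begin{aligned}I_l\le{}&I_{l'}+\sum_{l<k\le l'}\pi_k\int_RQ(z_k)+2\eta\|H'\|_r+C_\eta(\alpha_l+\alpha_{l'})\\&+6(\Pi_l-\Pi_{l'})\|(E_{l'}-E_l)H\|_r+2\|\rho-E_{l_0}\rho\|_r+2\sum_k\|d_k\|_1,\end{aligned}\tag{3.7}$$
where $\alpha_l:=\|(E_{l+L}-E_l)H'\|_r$.

*Step 2: Choice of the levels.* We use a standard property of martingales, cf. [16]. Let $f$ range in a bounded subset of $L^r$, and let $\beta>0$. For $l\le l'$ we have $\|E_lf\|_r\le\|\frac12(E_lf+E_{l'}f)\|_r$. By uniform convexity, $\|(E_{l'}-E_l)f\|_r>\beta$ therefore forces $\|E_{l'}f\|_r-\|E_lf\|_r$ to exceed a fixed positive number. So the number of nonoverlapping intervals $[l,l']$ on which this happens has a bound $n(\beta)$.

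Given $M\in\mathbb N$, take $\eta:=M^{-2}$, and call $l$ *quiet* if $C_\eta\alpha_l\le M^{-2}$. Considering residue classes modulo $L$, we see that the number of levels which are not quiet is bounded independently of $j$. Fix $l_0$ so large that $\|\bar z-E_{l_0}\bar z\|_r\le M^{-2}$ and that $l_0$ is quiet for all large $j$.

For $0<i<M$, let $l_i$ be the first quiet level $l\ge l_0$ with $\sum_{k\le l}\pi_k\ge i(1-\delta)/M$. Let $l_M\ge\max\{N,l_{M-1}\}$ be quiet with $\|z_\infty-E_{l_M}z_\infty\|_1\le1/M$. As $j\to\infty$, we have $\Pi_{l_{i-1}}-\Pi_{l_i}\le1/M+o(1)$. Also $I_{l_M}=\delta\int_RQ(E_{l_M}z_\infty)$. Summing (3.7) over the $M$ intervals gives
$$I_{l_0}\le\sum_{k>l_0}\pi_k\int_RQ(z_k)+C\Bigl(\beta+\frac{1+n(\beta)}M\Bigr)+o(1),$$
with $C$ independent of $M$ and $\beta$.

For $k\le l_0$ we have $\pi_k\|z_k\|_1\le C\pi_k^{1/r'}\to0$. Hence these terms may be added to the sum, and $I_{l_0}\to\int_RQ(E_{l_0}\bar z)$. Letting $j\to\infty$, then $M\to\infty$, then $\beta\to0$, we obtain (3.6). $\square$

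We call a homotopy *reduced* if $F_{t,v}=\hat F_{s(t,v)}$, where $\hat F$ is a continuous family over a compact metric space and $s$ is continuous on $[0,1]\times L^p\times\mathbb R^n$. Then (2.1) holds uniformly in $(t,v)$.

On any given closed ball of $Y_n$ about $0$, every homotopy agrees with a reduced one. Indeed, the ball is compact and convex in $L^p\times\mathbb R^n$, and we may replace the index $v$ by its metric projection onto the ball. This preserves oddness and strict monotonicity. Until the definition of the degree is complete, $F_t$ is assumed to be reduced.

Let $\mathcal P$ be the product of $L^p\times\mathbb R^n$ with the metric space of Young measures on $\Omega\times\mathbb M$. For $v=(u,\lambda)\in Y_n$, we call $(v,\nu)$ an *equilibrium* of $F$ if $\nu$ is a div–curl measure over $u$ and
$$\operatorname{div}\bar\sigma-\bar g_v\in T(u),\qquad\int h_v\,d\nu=0.$$
Its *defect* is $\int\min\{1,|\sigma-a_v(x,\xi)|\}\,d\nu$. Let $\mathcal Z(F)\subseteq\mathcal P$ consist of the pairs $(v,\nu')$ which come from equilibria of defect zero. In that case $(v,\nu')$ determines $\nu$.

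A *datum* $\omega=(N,\pi,\theta,\varepsilon)$ consists of weights as above, a number $\theta\in[0,1]$, and a number $\varepsilon>0$ with $\max_{k\le N}\pi_k\le\varepsilon\le\delta$. Given $v=(w,\lambda)\in Y_n$ and $b\in B_1\times\dots\times B_N$, we form the stack with
$$\sigma_k:=E_ka_v(\cdot,\xi_k)\quad(k\le N),\qquad\sigma_\infty:=(1-\theta)a_v(\cdot,\xi_\infty)+\theta|\xi_\infty|^{p-2}\xi_\infty,$$
and we put
$$S^\omega(v,b):=\Bigl(-\operatorname{div}\bar\sigma+\bar g_v,\ \int h_v\,d\nu,\ (d_k+2^{-k}\varepsilon b_k)_{k\le N}\Bigr),\qquad\iota_\omega(v,b):=(v,\nu')\in\mathcal P.$$

We identify the $B_k$ with Euclidean spaces by orthonormal bases. Then $S^\omega$ is the operator of a system $F^\omega$ with more scalar unknowns. Indeed, $\xi_\infty=\nabla w+b_\infty\otimes e$, while $b_\infty$ and the $z_k$ with $k\le N$ are step functions which depend weakly continuously on $(v,b)$ on bounded sets. The coordinates of $d_k$ are integrals of the form allowed for $h$. For fixed $N$, paths in $(t,\omega)$ give homotopies.

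The system $F^\omega$ is strictly monotone if $\theta=1$ or if $F$ is strictly monotone. For $N=0$ and $\theta=0$ we have $F^\omega=F$, and we then write $\iota$ for $\iota_\omega$. We call $(v,b)$ a *near solution* of $F^\omega$ if $(T+S^\omega)(v,b)$ contains an element of norm at most $2^{-N}\varepsilon$.

**LEMMA 3.7.** *For bounded $A\subseteq\mathcal P$ there is $C$, independent of $t$ and $\omega$, such that every near solution of $F_t^\omega$ in $\iota_\omega^{-1}(A)$ satisfies*
$$\mathcal E(\nu)+\sum_{k\le N}2^{-k}\varepsilon\|b_k\|_2^2\le C,\qquad\|w\|_X\le C/\delta,\qquad\sum_k\|d_k\|_1\le C\sqrt\varepsilon,$$
$$\int\xi\cdot\sigma\,d\nu\le\int_\Omega\nabla w\cdot\bar\sigma+\varepsilon,\tag{3.8}$$
$$\int(-\xi\cdot\sigma-M)^+d\nu\le\sup_s\int_\Omega(\kappa_s^p-M)^+\quad\text{for all }M>0.\tag{3.9}$$

*Proof.* By (2.1), $\xi_k\cdot\sigma_k\ge c^{-1}|\xi_k|^p-E_k\kappa^p$ and $\|\sigma_k\|_{p'}^{p'}\le C(1+\|\xi_k\|_p^p)$. This gives (3.9) and $\mathcal E(\nu)\le C+C\int\xi\cdot\sigma\,d\nu$.

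Put $\beta^2:=\sum_{k\le N}2^{-k}\varepsilon\|b_k\|_2^2$. The vector of the $f_k:=d_k+2^{-k}\varepsilon b_k$ has norm at most $2^{-N}\varepsilon$, so $\sum\int b_k\cdot d_k\le\varepsilon-\beta^2/2$. By (3.4) we obtain (3.8), even with $\beta^2/2$ added on the left.

Now pair the first component of the inclusion with $w$. Using $0\in T(0)$, (3.5) and $\varepsilon\le\delta$, we find
$$\int_\Omega\nabla w\cdot\bar\sigma\le\varepsilon\|w\|_X+\|\bar g\|_{p'}\|w\|_p\le C\bigl(1+\mathcal E(\nu)^{1/p}+\mathcal E(\nu)^{1/p'}\bigr).$$
Thus $\mathcal E(\nu)+\beta^2\le C$, and (3.5) bounds $w$. Finally, $\sum\|d_k\|_2\le\sqrt N2^{-N}\varepsilon+\sqrt\varepsilon\,\beta$. $\square$

**LEMMA 3.8.** *Let $(v_j,b_j)$ be near solutions of $F_{t_j}^{\omega_j}$ with bounded images in $\mathcal P$, where $\varepsilon_j\to0$ and $\inf\delta_j>0$. Then, along a subsequence, $t_j\to t$, $v_j\rightharpoonup v$ and $\nu_j\to\nu$, where $(v,\nu)$ is an equilibrium of $F_t$, and*
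$$\int_\Omega\nabla w_j\cdot\bar\sigma_j\to\int\xi\cdot\sigma\,d\nu.\tag{3.10}$$
*The defect is at most $|\Omega|\sup\delta_j$, and it is zero if all $\theta_j$ vanish.*

*Proof.* Lemma 3.7 gives a convergent subsequence, with $v=(u,\lambda)$. There are $y_j\in T(w_j)$ with $y_j-\operatorname{div}\bar\sigma_j+\bar g_j\to0$. The $y_j$ are bounded, hence tame, and the $\bar g_j$ are bounded in $L^{p'}$. So $(\operatorname{div}\bar\sigma_j)$ is tame, and Proposition 3.6 shows that $\nu$ is a div–curl measure over $u$.

By uniform integrability, $\int h_{t,v}\,d\nu=0$ and $\bar g_j\rightharpoonup\bar g_{t,v}$. Hence $y_j\rightharpoonup y:=\operatorname{div}\bar\sigma-\bar g_{t,v}$. From (3.8), (3.9) and (3.3) we obtain
$$\liminf\int_\Omega\nabla w_j\cdot\bar\sigma_j\ge\int\xi\cdot\sigma\,d\nu=\int_\Omega\nabla u\cdot\bar\sigma.$$
This means $\limsup\langle w_j,y_j\rangle\le\langle u,y\rangle$. Now (3.1) yields $y\in T(u)$ and (3.10).

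To estimate the defect, regard $a_j:=a_{t_j,v_j}$ as a function on $\Omega$ with values in $C(\{|\xi|\le M\})$. These functions converge in $L^1$, so $\|E_ka_j-a_j\|_{L^1}\to0$ as $k\to\infty$, uniformly in $j$. For $k\le N$, the function $\xi_k$ is constant on cubes of generation $k$. Therefore
$$\sum_{k\le N}\pi_k\int_\Omega\min\{1,|\sigma_k-a_j(\cdot,\xi_k)|\}\le\sum_{k\le N}\pi_k\|E_ka_j-a_j\|_{L^1}+CM^{-p}.$$
Since $\pi_k\le\varepsilon_j$ and $M$ is arbitrary, the left side tends to $0$. The term $k=\infty$ contributes at most $\delta_j|\Omega|$, and nothing if $\theta_j=0$. $\square$

**PROPOSITION 3.9.** *Let $A\subseteq\mathcal P$ be closed, bounded, and disjoint from $\mathcal Z(F_t)$ for all $t$ in a compact interval. Then there are $\gamma\in(0,1)$ and a nondecreasing positive function $\varepsilon_0$ such that, for these $t$, no near solution of $F_t^\omega$ lies in $\iota_\omega^{-1}(A)$ whenever*
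$$\varepsilon\le\varepsilon_0(\delta)\qquad\text{and}\qquad(\theta=0\ \text{ or }\ \delta\le\gamma).\tag{3.11}$$

*Proof.* It suffices to find $\gamma$ such that, for each $\delta_0>0$, one number $\varepsilon_0>0$ works for all $\delta\ge\delta_0$. Suppose that this fails for every $\gamma=1/i$. Lemma 3.8 then gives equilibria $(v_i,\nu_i)$ of $F_{t_i}$ with $(v_i,\nu_i')\in A$ and defect at most $|\Omega|/i$.

The energy bound of Lemma 3.7 and (3.9) pass to these limits and do not depend on $i$. Since $\|\nabla u_i\|_p^p\le\mathcal E(\nu_i)$, we may assume $t_i\to t$, $v_i\rightharpoonup v$ and $\nu_i\to\nu$. As before, $(\operatorname{div}\bar\sigma_i)$ is tame.

By Lemma 3.4 and a diagonal choice, $\nu$ is generated by pairs $(\nabla\hat u_i,\hat\sigma_i)$ of bounded energy with $\hat u_i\rightharpoonup u$ and $\operatorname{div}(\hat\sigma_i-\bar\sigma_i)\to0$. These are stacks with $N=0$, so $\nu$ is a div–curl measure over $u$ by Proposition 3.6.

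The second paragraph of the previous proof applies to $(v_i,\nu_i)$, with (3.3) in place of (3.8). Thus $(v,\nu)$ is an equilibrium of $F_t$, and its defect is zero. Hence $(v,\nu')\in A\cap\mathcal Z(F_t)$, a contradiction. $\square$

The next result relates the topology of $\mathcal P$ to the norm topology of $Y_n$. We say that $(t_j,v_j)$ *tends to* $(t,P)$ if $t_j\to t$ and $\iota(v_j)\to P$.

**PROPOSITION 3.10.** (a) *If an approximating sequence tends to $(t,P)$, then $P\in\mathcal Z(F_t)$. Moreover, with $\sigma_j:=a_{t_j,v_j}(\cdot,\nabla u_j)$ and the mean stress $\bar\sigma$ of $P$,*
$$(\nabla u_j)\text{ is $p$-equi-integrable},\qquad\operatorname{div}\sigma_j\to\operatorname{div}\bar\sigma\ \text{ in }X^*.\tag{3.12}$$

(b) *For every $P\in\mathcal Z(F_t)$, some approximating sequence with $t_j=t$ tends to $(t,P)$.*

(c) *Let two approximating sequences tend to the same $(t,P)$. Then their $j$-th terms can be joined by paths in $[0,1]\times Y_n$ such that every choice of one point from each path is an approximating sequence.*

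*Proof.* (a) Apply Lemma 3.8 with $N=0$ and $\theta=0$ to arbitrary subsequences. This gives $P\in\mathcal Z(F_t)$ and (3.10). The negative parts of $\nabla u_j\cdot\sigma_j$ are uniformly integrable, so by (3.10) the positive parts are as well. Now (2.1) shows that $(\nabla u_j)$ is $p$-equi-integrable and $(\sigma_j)$ is $p'$-equi-integrable. Lemma 3.1 (b) completes the proof of (3.12).

For (b) and (c) we first make an observation. Let $P\in\mathcal Z(F_t)$ and $y:=\operatorname{div}\bar\sigma-\bar g\in T(u)$. Let $(t_j,v_j)$ be any sequence which tends to $(t,P)$ and satisfies (3.12). Then $S_{F_{t_j}}(v_j)\to(-y,0)$, because $L^{p'}$ embeds compactly into $X^*$. By Vitali's theorem, this remains true if $u_j$ is changed by a norm null sequence. Hence, by Lemma 3.2:

$(*)$ If $y_j\to y$, then replacing $u_j$ by the first component of $\mathcal R(u_j,y_j)$ gives an approximating sequence which tends to $(t,P)$.

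(b) Take $u_j,\sigma_j$ from Lemma 3.4, and put $v_j:=(u_j,\lambda)$. As the defect is zero, $\sigma_j-a_{t,v_j}(\cdot,\nabla u_j)$ tends to $0$ in measure, and hence in $L^{p'}$. So (3.12) holds, and $(*)$ applies.

(c) Denote the second sequence by primes. Let $y_j\in T(u_j)$ and $y_j'\in T(u_j')$ be the elements which occur in the definition of an approximating sequence. By (a) and the observation, both converge to $y$.

Let $\Omega\subseteq\{|x_1|<\ell-1\}$. For $|s|\le\ell$ and $0<\epsilon\le1$, put
$$\chi_{s,\epsilon}(x):=\min\{1,(s-x_1)^+/\epsilon\}.$$
The differences $\tau_j:=\sigma_j'-\sigma_j$ satisfy $\tau_j\rightharpoonup0$ and $\operatorname{div}\tau_j\to0$. For $\varphi\in X$ and $\chi=\chi_{s,\epsilon}$,
$$\int\chi\tau_j\cdot\nabla\varphi=\int\tau_j\cdot\nabla(\chi\varphi)-\int\tau_j\cdot(\varphi\otimes\nabla\chi).$$
For fixed $\epsilon$, the functions $\varphi\otimes\nabla\chi_{s,\epsilon}$ with $\|\varphi\|_X\le1$ and $|s|\le\ell$ form a relatively compact subset of $L^p$. So $\operatorname{div}(\chi_{s,\epsilon}\tau_j)\to0$ uniformly in $s$. Choose $\epsilon_j\to0$ so slowly that this remains true for $\epsilon=\epsilon_j$, and that $\|u_j'-u_j\|_p/\epsilon_j\to0$. Put
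$$u_j^s:=u_j+\chi_{s,\epsilon_j}(u_j'-u_j),$$
and let $(t_j^s,\lambda_j^s,y_j^s)$ run affinely from $(t_j,\lambda_j,y_j)$ to $(t_j',\lambda_j',y_j')$. All these depend continuously on $s$.

Let $s=s_j$ be arbitrary. The gradients $\nabla u_j^s$ are $p$-equi-integrable. They equal $\nabla u_j'$ on one side of a strip of width $\epsilon_j$, and $\nabla u_j$ on the other side. Considering subsequences on which $s_j$ converges, we see that the new sequence tends to $(t,P)$. By Vitali's theorem, its stresses differ from $\sigma_j+\chi_{s,\epsilon_j}\tau_j$ by a null sequence in $L^{p'}$. Thus it satisfies (3.12).

We replace $u_j^s$ by the first component of $\mathcal R(u_j^s,y_j^s)$. This does not move the end points, and by $(*)$ it gives the required paths. $\square$

For admissible $U$, let $\mathcal Z_U(F)$ be the set of limits in $\mathcal P$ of approximating sequences for $F$ in $U$.

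**COROLLARY 3.11.** *Let $U$ be admissible for $F_t$. Then $\mathcal A:=\{(t,P):P\in\mathcal Z_U(F_t)\}$ is compact, and $\mathcal A':=\{(t,P):P\in\mathcal Z(F_t)\setminus\mathcal Z_U(F_t)\}$ is closed. They are the sets of limits of the approximating sequences $(t_j,v_j)$ in $U$ and outside $U$, respectively.*

*Proof.* The two sets of limits are closed by a diagonal argument. The first is compact because $\iota(U)$ is relatively compact. They are disjoint, since otherwise the paths of Proposition 3.10 (c) would cross $\partial U$ in an approximating sequence. By parts (a) and (b) of that proposition, they coincide with $\mathcal A$ and $\mathcal A'$. $\square$

A *gauge* for $(F,U)$ is a Lipschitz function $\phi\colon\mathcal P\to\mathbb R$ such that $\{\phi\le3\}$ is bounded, $\phi<1$ on $\mathcal Z_U(F)$, and $\phi>3$ on the rest of $\mathcal Z(F)$. By Corollary 3.11,
$$\phi=\min\{4,\ M\operatorname{dist}(\cdot,\mathcal Z_U(F))\}\tag{3.13}$$
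is a gauge for large $M$, where $\operatorname{dist}(\cdot,\emptyset)=\infty$. We call $\omega$ *fine* if it satisfies (3.11) for $A=\{1\le\phi\le3\}$. We then put
$$W_\omega:=\{(v,b):\phi(\iota_\omega(v,b))<2,\ \|(v,b)\|<\varrho\},$$
where $\varrho$ exceeds the bound which Lemma 3.7 gives for near solutions with $\phi\circ\iota_\omega\le3$. This set is admissible for $F^\omega$. Finally, let $\omega(\delta,N,\theta)$ be the datum with $\varepsilon=1/N$ and $\pi_k=(1-\delta)/N$ for $k\le N$.

**LEMMA 3.12.** *Let $D$ be either $\deg_B$, on strictly monotone systems, or a function on all admissible pairs with properties* (b)–(d) *of Theorem 2.5. Then $D(F^\omega,W_\omega)$ has the same value for all fine $\omega=\omega(\delta,N,1)$. If $D(F,U)$ is defined, it equals this value.*

*Proof.* By excision, the choice of $\varrho$ is irrelevant. We claim that $D(F^\omega,W_\omega)$ is constant along every path of fine data with fixed $N$ on which it is defined. One $\varrho$ serves for the whole path. For $\omega$ close to a given $\omega_0$, we have $|\phi\circ\iota_\omega-\phi\circ\iota_{\omega_0}|<1$ on the closed ball of radius $\varrho$. A near solution of $F^\omega$ then lies either in $W_\omega\cap W_{\omega_0}$ or outside the closures of both sets. So the claim follows from (b) and (c).

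Increasing $N$ by a weight $\pi_{N+1}=0$ only adds the equation $2^{-N-1}\varepsilon b_{N+1}=0$. By (b)–(d), this does not change the value either. After this step, $\omega(\delta,N,1)$ is joined to $\omega(\delta,N+1,1)$ by a segment of fine data. For large $N$, we can also move $\delta$ between any two numbers in $(0,\gamma]$. This proves the first assertion.

For the second, let $N$ be large. Let $\omega_0$ be the datum without finite levels, with $\theta=0$ and $\varepsilon=1/N$. Then $F^{\omega_0}=F$. Put $W:=W_{\omega_0}$, with large $\varrho$. By Corollary 3.11, almost all terms of an approximating sequence in $\overline U\cup\overline W$ lie in $U\cap W$. Hence $D(F,U)=D(F,W)$.

Adding zero weights leads from $\omega_0$ to $\omega(1,N,0)$. Now decrease $\delta$ to $\gamma$, and then increase $\theta$ to $1$. All data on this path are fine, and all systems on it are strictly monotone if $F$ is. $\square$

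Given a system $F$ and an admissible set $U$, we replace $F$ by a reduced system which agrees with it on $\overline U$, choose a gauge, and define
$$\deg(T,F,U):=\lim_{\delta\to0}\ \lim_{N\to\infty}\ \deg_B\bigl(F^{\omega(\delta,N,1)},W_{\omega(\delta,N,1)}\bigr).\tag{3.14}$$

**PROPOSITION 3.13.** *The number* (3.14) *exists, is independent of the choices made, and is homotopy invariant.*

*Proof.* It exists by Lemma 3.12. For two gauges $\phi_1,\phi_2$, the closed bounded set where $\min\phi_i\le3$ and $\max\phi_i\ge1$ misses $\mathcal Z(F)$. By Proposition 3.9 and excision for $\deg_B$, both gauges give the same number.

Let $U$ be admissible for a reduced homotopy, and fix $t_0$. By Corollary 3.11, the function (3.13) for $F_{t_0}$, with large $M$, is a gauge for all $F_t$ with $t$ in a compact neighbourhood of $t_0$. Proposition 3.9 and Lemma 3.7 are uniform in these $t$, and $W_\omega$ does not depend on $t$. By the homotopy invariance of $\deg_B$, the number (3.14) is thus locally constant in $t$.

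The segment between two reduced systems which agree on $\overline U$ is an admissible reduced homotopy. So this choice is irrelevant as well, and homotopy invariance follows in general. $\square$

*Proof of Theorem 2.5.* Property (b) is contained in Proposition 3.13, and (a) is the second assertion of Lemma 3.12 for $D=\deg_B$.

In (c), the set $\mathcal Z_U(F)$ is the union of the compact sets $\mathcal Z_{U_1}(F)$ and $\mathcal Z_{U_2}(F)$, which are disjoint by Corollary 3.11. Choose gauges $\phi_i$ of the form (3.13) for which the sets $\{\phi_i\le3\}$ are disjoint. Then $\min\{\phi_1,\phi_2\}$ is a gauge for $U$, and (c) follows from the additivity of $\deg_B$. Taking $U_1=U_2=\emptyset$ gives (e).

For (d), we take $F$ reduced and truncate $\lambda_{n+1}$ at $\pm1$ in the new equation. If $\phi$ is a gauge for $(F,U)$, then $\max\{\phi,4|\lambda_{n+1}|\}$ is a gauge for the enlarged problem. On the corresponding set, the operator in (3.14) is $S^\omega\times\operatorname{id}$. So (d) follows from the same property of $\deg_B$.

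In (f), the point $0$ is a solution, so $\iota(0)\in\mathcal Z_U(F)$. The gauge (3.13) is even. Hence $W_\omega$ is symmetric and contains $0$, and $S^\omega$ is odd. Borsuk's theorem for $\deg_B$ gives the assertion.

Finally, let $D$ be any function with (a)–(d). By (b), we may assume that $F$ is reduced. For fine $\omega=\omega(\delta,N,1)$, Lemma 3.12 and (a) give
$$D(F,U)=D(F^\omega,W_\omega)=\deg_B(F^\omega,W_\omega)=\deg(T,F,U).\qquad\square$$

By uniqueness, the degree depends neither on the position of the dyadic grid nor on the direction of lamination.
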